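# Representing almost all bounded quadratically constrained quadratic programs as standard copositive programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that almost every bounded (nonconvex) quadratically constrained quadratic program (QCQP) is represented exactly by an explicit conic program over the ordinary completely positive cone. If the linear objective coefficients and the right-hand sides of an arbitrary instance are perturbed uniformly within a ball of radius $\sigma$, the representation is exact with probability at least $1-\delta$. Its size is polynomial in the size of the instance and in $\log(1/(\sigma\delta))$, for any number of quadratic constraints. A second representation leaves the feasible set unperturbed and is exact for all but a fraction $\delta$ of the objectives. It has order $O(\log(1/\delta))$, with a constant depending on the feasible set.

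*Keywords:* Copositive programming; Quadratically constrained quadratic programs; Smoothed analysis

## 1. Introduction

We study the (nonconvex) QCQP

$$
v:=\min\{\,f(x)\mid x\in P,\ \ g_j(x)\trianglelefteq\chi_j\ \ (j=1,\dots,r)\,\},\tag{1}
$$

in which $f(x)=\langle x,Qx\rangle+\langle q,x\rangle$, $g_j(x)=\langle x,Q^jx\rangle+\langle q^j,x\rangle$, and each $\trianglelefteq$ is either $\le$ or $=$. The set $P\subseteq[0,1]^n$ collects any linear and binary constraints. Every QCQP with a known bound on its feasible set takes this form, with $P=[0,1]^n$, after an affine change of variables.

When there are no quadratic constraints, Burer [8] proved that (1) is equivalent to a *standard copositive program*, that is, a linear conic program over the completely positive (CP) matrices. One cone, independent of the data, thus carries all the difficulty. Whether general quadratic constraints can be treated in the same way is recorded as an open question in [11] and [22, Section A.3.3].

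Existing extensions restrict the constraints or change the cone. Arima et al. [1] allow constraints that satisfy a hierarchy of copositivity conditions. Burer and Dong [9] represent every bounded QCQP, but need generalized CP matrices over second-order or semidefinite cones; see also [2]. Peña et al. [16] and Kim et al. [13] treat polynomial constraints with higher-order analogues of CP matrices. In another direction, the folding constructions of [5,23] give compact mixed-integer relaxations of (1) [4,10], but these are approximations. Finally, Nie [15] showed that Lasserre's hierarchy [14] is generically exact at some level, with no polynomial bound on its size.

In this paper, we answer the question affirmatively for almost all bounded instances, with a representation of polynomial size. For each integer $k\ge 6$, we write down a standard copositive program $(\mathrm{CP}_k)$. Its data are polynomials of degree at most two in the data of (1). Suppose that $Q,Q^j,q^j$ are arbitrary and that $(q,\chi)$ is drawn uniformly from any ball of radius $\sigma\le1$, as in smoothed analysis [21]. Let $L\ge1$ bound the sum of the absolute values of the coefficients. For $P=[0,1]^n$, Theorem 3 shows that a CP matrix of order

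$$
O\big(n^3(n+r)\log(n+r)+n^2\log(L/(\sigma\delta))\big)
$$

gives, with probability at least $1-\delta$, the exact optimal value and minimizer of the sampled instance, or detects its infeasibility. The theorem also covers polynomial objectives and constraints, so tensor cones are generically unnecessary as well.

Our second representation does not perturb the feasible set and needs no constraint qualification. Theorem 4 shows that each compact convex semialgebraic set has a standard copositive relaxation of order $O(\log(1/\delta))$ that is exact in all but a fraction $\delta$ of the directions. Here the constant depends on the set. Such sets need not have any semidefinite representation [20].

Both results rest on one idea. A feasible CP matrix is the moment matrix of a random vector $x$. We add four linear equations on these moments to a piecewise linear approximation of the square function. The equations force the mean squared error to be exponentially small *relative to the variance of $x$*. Generically, the objective charges more for variance than it can gain from the error, so both vanish at optimality.

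### 1.1. Notation and terminology

We write $\mathcal{CP}_N:=\operatorname{conv}\{zz^T\mid z\in\mathbb R^N_+\}$ and call $N$ the *order* of a program over this cone. The Euclidean norm is $\|\cdot\|$. Apart from the random problem data, all random vectors have finite support. For such a vector $e$, we put $\|e\|_{\mathbb E}:=(\mathbb E\|e\|^2)^{1/2}$.

A *mixed-binary system* consists of linear equations and inequalities in variables that lie in $[0,1]$, some of which are binary. Its *size* is the number of variables plus the number of constraints. A *mixed-binary set* is a coordinate projection of the solution set of such a system. Throughout, $P$ is a mixed-binary set of size $p\ge n$.

A *model* is a mixed-binary system in a vector $z$, together with linear equations in the moments $\mathbb Ez_i$ and $\mathbb Ez_iz_j$. A *solution* is a random vector that satisfies the system in every outcome and satisfies the moment equations.

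From now on, $f$ and $g=(g_1,\dots,g_r)$ may be polynomials of degree at most $d$, where $d\ge2$. We let $M$ be the number of distinct monomials in them, and $L\ge1$ a bound on the sum of the absolute values of all their coefficients. The vector of linear coefficients of $f$ is still $q$. For a QCQP, $d=2$ and $M=O(n^2)$. An infeasible problem has value $+\infty$.

### 1.2. Key results from the literature

We use Burer's theorem in the following form.

**Theorem 1** ([8]). *Let $\mathcal Z:=\{z\in\mathbb R^N_+\mid Az=b,\ z_i\in\{0,1\}\ (i\in B)\}$. Suppose that $0$ is the only nonnegative solution of $Az=0$, and that all nonnegative solutions of $Az=b$ have $z_i\le1$ for $i\in B$. Then the matrices $\mathbb E\,(1;z)(1;z)^T$, for random $z\in\mathcal Z$, are exactly the matrices*

$$
\begin{pmatrix}1&\bar z^T\\ \bar z&Z\end{pmatrix}\in\mathcal{CP}_{N+1}
\quad\text{with}\quad A\bar z=b,\quad (AZA^T)_{ii}=b_i^2\ \ \forall i,\quad Z_{ii}=\bar z_i\ \ (i\in B).
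$$

We recall the argument, which also covers empty $\mathcal Z$. Write such a matrix as $\sum_l(\alpha_l;z^l)(\alpha_l;z^l)^T$ with nonzero, nonnegative factors. The equations give $\sum_l\|Az^l-\alpha_lb\|^2=0$, so every $\alpha_l>0$. Let $z=z^l/\alpha_l$ with probability $\alpha_l^2$. Then $\mathbb Ez_i(1-z_i)=0$ forces $z_i$ to be binary for $i\in B$.

After slack variables are added, Theorem 1 shows that minimizing a linear function of the moments over a model of size $s$ is a standard copositive program of order at most $2s+1$.

We also need four facts from real algebraic geometry.

**(F1)** [17, Part I, Theorem 1.2]. Suppose a subset of $\mathbb R^\ell$ is defined by an existential formula with $p$ quantified variables and $s$ real polynomials of degree at most $d$. Then it is a Boolean combination of sign conditions on polynomials whose degrees sum to at most $(sd)^{O(\ell p)}$.

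**(F2)** [3, Theorem 1.1]. If $H$ is a nonzero polynomial and $\theta$ is uniform in the unit ball of $\mathbb R^m$, then $\Pr[\operatorname{dist}(\theta,\{H=0\})\le\varepsilon]\le44\,m\,\varepsilon\deg H$. For nonconstant $H$ and $\varepsilon$ outside the range treated in [3], this bound exceeds 1.

**(F3)** [6, Theorem 2.7.2]. A closed semialgebraic set is a finite union of sets defined by non-strict polynomial inequalities.

**(F4)** (Łojasiewicz inequality [6, Corollary 2.6.7].) Let $\phi,\psi$ be continuous semialgebraic functions on a compact semialgebraic set, with $\psi=0$ wherever $\phi=0$. Then $|\psi|^N\le c|\phi|$ for some $N$ and $c$.

## 2. Representation of stable programs

In this section, we construct $(\mathrm{CP}_k)$ and give a deterministic condition for its exactness.

We first model a single square. Given $t\in[0,1]$, put

$$
t_0:=t,\qquad t_i:=|2t_{i-1}-1|\quad(i=1,\dots,k),\qquad u:=t_k.
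$$

Each step is expressed with one binary variable $\beta_i$ by

$$
2t_{i-1}-1\le t_i\le 2t_{i-1}+1-2\beta_i,\qquad 1-2t_{i-1}\le t_i\le1-2t_{i-1}+2\beta_i.
$$

Since $t_i^2=t_i-\frac14+\frac14t_{i+1}^2$, we have $t^2=\sum_{i=0}^{k-1}4^{-i}(t_i-\frac14)+4^{-k}u^2$. This is the sawtooth identity of [23,4]. Now introduce variables $U,a,b\in[0,1]$, define

$$
y:=\sum_{i=0}^{k-1}4^{-i}\big(t_i-\tfrac14\big)+4^{-k}U,
$$

and impose the moment equations

$$
\mathbb EU=\mathbb Eu^2,\qquad
\mathbb E\begin{pmatrix}a^2&ab\\ab&b^2\end{pmatrix}+\mathbb E\begin{pmatrix}u^2&uU\\uU&U^2\end{pmatrix}
=\mathbb E\begin{pmatrix}1&u\\u&u^2\end{pmatrix}.\tag{2}
$$

The matrix equation is a localizing condition, in the sense of [14], for $1-u^2\ge0$. The resulting model has size $O(k)$.

**Proposition 1.** *For each $t\in[0,1]$, the new variables can be chosen so that $y=t^2$ and (2) holds without expectations. Conversely, in every solution, $\Delta:=y-t^2$ satisfies*

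$$
|\Delta|\le4^{-k},\qquad\mathbb E\Delta=0,\qquad\|\Delta\|_{\mathbb E}\le2^{1-k}\|t-\tau\|_{\mathbb E}\quad\forall\,\tau\in[0,1].
$$

**Proof.** For the first statement, take $U=u^2$, $a=\sqrt{1-u^2}$, and $b=ua$.

In any solution, $\Delta=4^{-k}(U-u^2)$, which gives the first two properties. Let $\mu$ be the result of applying the $k$ folding steps to $\tau$, so that $|u-\mu|\le2^k|t-\tau|$. Multiplying the matrix equation in (2) on both sides by $(-\mu,1)$ gives

$$
\mathbb E(b-\mu a)^2+\mathbb E(U-\mu u)^2=\mathbb E(u-\mu)^2.
$$

Also $|u^2-\mu u|\le|u-\mu|$. Hence $\|U-u^2\|_{\mathbb E}\le2\|u-\mu\|_{\mathbb E}\le2^{k+1}\|t-\tau\|_{\mathbb E}$. ∎

To multiply $t,t'\in[0,1]$, apply this construction to $t$, $t'$, and $(t+t')/2$, with outputs $y,y',y''$. Put $\pi:=2y''-(y+y')/2$ and require $\pi\in[0,1]$. For all $\tau,\tau'\in[0,1]$, the error $\Delta:=\pi-tt'$ then satisfies

$$
|\Delta|\le3\cdot4^{-k},\qquad\mathbb E\Delta=0,\qquad
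\|\Delta\|_{\mathbb E}\le6\cdot2^{-k}\max\{\|t-\tau\|_{\mathbb E},\|t'-\tau'\|_{\mathbb E}\}.\tag{3}
$$

Multiplying by one coordinate of $x$ at a time, we obtain a *surrogate* $\tilde\phi\in[0,1]$ for each monomial $\phi(x)$. Monomials of degree at most one are their own surrogates.

**Proposition 2.** *Let $k\ge3d$ and $\eta_l:=8^l2^{-k}$. Take any solution and any $x^*\in[0,1]^n$, and put $D:=\|x-x^*\|_{\mathbb E}$. If $\phi$ has degree $l\le d$, then $e:=\phi(x)-\tilde\phi$ satisfies*

$$
|e|\le\eta_l,\qquad\|e\|_{\mathbb E}\le\eta_lD,\qquad|\mathbb Ee|\le\eta_lD^2.
$$

*The first bound does not require the moment equations.*

**Proof.** For $l\le1$, we have $e=0$. Suppose the bounds hold for $\phi$, with $1\le l<d$, and consider $x_i\phi$. Since $\phi$ is $l$-Lipschitz on the cube and $\eta_l\le1$, we have $\|\tilde\phi-\phi(x^*)\|_{\mathbb E}\le(l+1)D$.

The new error is $e'=x_ie-\Delta$, where $\Delta$ satisfies (3) with $t=x_i$, $t'=\tilde\phi$, $\tau=x_i^*$, and $\tau'=\phi(x^*)$. Thus

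$$
|e'|\le\eta_l+3\cdot4^{-k},\qquad\|e'\|_{\mathbb E}\le\big(\eta_l+6(l+1)2^{-k}\big)D.
$$

By the Cauchy–Schwarz inequality,

$$
|\mathbb Ee'|\le|x_i^*\,\mathbb Ee|+|\mathbb E(x_i-x_i^*)e|\le2\eta_lD^2.
$$

All three coefficients are at most $8\eta_l=\eta_{l+1}$. ∎

Let $\tilde f$ and $\tilde g$ be obtained from $f$ and $g$ by replacing each monomial with its surrogate. Both are affine in the variables of the model. Our program is

$$
\min\ \mathbb E\tilde f\quad\text{subject to}\quad x\in P,\quad\tilde g\trianglelefteq\chi,\quad\text{and the models of all surrogates},\tag{$\mathrm{CP}_k$}
$$

where $x\in P$ and $\tilde g\trianglelefteq\chi$ must hold in every outcome. By Theorem 1, this is a standard copositive program whose order and number of equations are $O(p+r+Mdk)$. It is a relaxation of (1), because each feasible $x$ extends to a constant solution with $\tilde f=f(x)$.

Put $\varepsilon:=L\eta_d$ and $w:=g(x)-\tilde g$. For $k\ge3d$, Proposition 2 shows that every solution satisfies $g(x)\trianglelefteq\chi+w$ and

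$$
\|w\|\le\varepsilon,\qquad\|w\|_{\mathbb E}\le\varepsilon D,\qquad\|\mathbb Ew\|\le\varepsilon D^2,\qquad|\mathbb Ef(x)-\mathbb E\tilde f|\le\varepsilon D^2.\tag{4}
$$

We call $(\mathrm{CP}_k)$ *exact* in two cases. In the first, it and (1) are both infeasible. In the second, they have the same value, (1) has a unique minimizer $x^*$, and every optimal CP matrix has $\mathbb Ex=x^*$ and $\mathbb Exx^T=x^*(x^*)^T$.

For $\rho\ge1$, consider the pairs $(x,w)$ with $x\in P$, $\|w\|\le1/\rho$, and $g(x)\trianglelefteq\chi+w$. We call (1) *$\rho$-stable* if there are no such pairs, or if there are a minimizer $x^*$ and a vector $\lambda$ with $\|\lambda\|\le\rho$ such that all such pairs satisfy

$$
f(x)\ge v+\langle\lambda,w\rangle-\rho\|w\|^2+\rho^{-1}\|x-x^*\|^2.\tag{5}
$$

This combines quadratic growth with the stability condition behind Rockafellar's exact augmented Lagrangians [18].

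**Theorem 2.** *If (1) is $\rho$-stable and $k\ge3d+\log_2(4L\rho^2)$, then $(\mathrm{CP}_k)$ is exact.*

**Proof.** We have $\varepsilon\le1/(4\rho^2)$, so every outcome of a solution gives a pair $(x,w)$ as above. If there are no such pairs, both problems are infeasible.

Otherwise, (5) with $w=0$ shows that $x^*$ is the unique minimizer. Taking expectations in (5) and using (4), we find

$$
\mathbb E\tilde f\ \ge\ v+\big(\rho^{-1}-\rho\varepsilon-\rho\varepsilon^2-\varepsilon\big)D^2\ \ge\ v+\frac{D^2}{4\rho}.
$$

The constant solution at $x^*$ has value $v$. So the optimal value is $v$, and every optimal solution has $D=0$. ∎

## 3. Representation of almost all programs

In this section, we show that almost every instance is $\rho$-stable, and that $\log\rho$ is polynomially bounded with high probability. We fix all data except $(q,\chi)$, write $v(q,\chi)$ for the optimal value, and put $m:=n+r$.

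First, stability follows from a Taylor estimate for the value function.

**Proposition 3.** *Suppose that $v=v(q,\chi)$ is finite, $\kappa\ge1$, $\|\lambda\|\le\kappa$, and*

$$
v(q+a,\chi+w)\ge v+\langle\xi,a\rangle+\langle\lambda,w\rangle-\kappa\|(a,w)\|^2\quad\text{whenever }\|(a,w)\|\le1/\kappa.
$$

*Then (1) is $4n\kappa$-stable.*

**Proof.** Let $x^*$ be a minimizer. Since $v(q+a,\chi)\le v+\langle x^*,a\rangle$ for all $a$, we must have $\xi=x^*$.

Take $x\in P$ with $g(x)\trianglelefteq\chi+w$ and $\|w\|\le1/(4n\kappa)$. Put $a:=-(x-x^*)/(2n\kappa)$, so that $\|(a,w)\|\le1/\kappa$. From $f(x)+\langle a,x\rangle\ge v(q+a,\chi+w)$, we obtain

$$
f(x)\ge v+\langle\lambda,w\rangle-\kappa\|w\|^2+\Big(\frac1{2n\kappa}-\frac1{4n^2\kappa}\Big)\|x-x^*\|^2,
$$

which implies (5). ∎

The value function may be discontinuous and may take the value $+\infty$. The next proposition bounds its derivatives at most points nonetheless.

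**Proposition 4.** *Let the epigraph of $\varphi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be a Boolean combination of sign conditions on polynomials whose degrees sum to at most $T\ge1$.*

*(i) There is a nonzero polynomial $H_0$ such that, on each connected component of $\{H_0\ne0\}$, $\varphi$ is analytic or identically $+\infty$.*

*(ii) Suppose also that $|\varphi|\le1$ wherever $\varphi$ is finite on the unit ball. Let $K\ge1$, and let $\theta$ be uniform in that ball. With probability $1-O(m^5T^2/K)$, on the ball of radius $1/K$ about $\theta$, either $\varphi\equiv+\infty$, or $\varphi$ is analytic with*

$$
|\partial_i\varphi|\le K,\qquad|\partial_i\partial_j\varphi|\le K^2\qquad\forall\,i,j.\tag{6}
$$

**Proof.** (i) Factor the defining polynomials in $\mathbb R[\theta,t]$. Let $G_1,G_2,\dots$ be the distinct irreducible factors that involve $t$, and let $G$ be their product. If there are none, then $\varphi\equiv+\infty$. Otherwise, let $H_0$ be the product of the remaining factors, the leading coefficient of $G$ in $t$, and the resultant $\operatorname{Res}_t(G,\partial_tG)$. This polynomial is nonzero and has degree $O(T^2)$.

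Near a point where $H_0\neq0$, the real roots of $G(\theta,\cdot)$ are simple and analytic in $\theta$, and each belongs to a single $G_l$. Every factor has constant sign on the graph of each root and on each band cut out by these graphs. So the epigraph is locally a union of graphs and bands. It follows that, locally, $\varphi$ is either $+\infty$ or one of the roots. This proves (i).

(ii) On a component where $\varphi$ is a root of $G_l$, implicit differentiation gives

$$
\partial^\alpha\varphi=\frac{R_{l,\alpha}(\theta,\varphi)}{(\partial_tG_l)(\theta,\varphi)^3}\qquad(|\alpha|=1,2),
$$

where $R_{l,\alpha}$ is a polynomial of degree at most $3T$. For $\tau=\pm K^{|\alpha|}$, consider $S:=R_{l,\alpha}-\tau(\partial_tG_l)^3$. If $G_l$ divides $S$, then $\partial^\alpha\varphi\equiv\tau$ on the component. If not, $\operatorname{Res}_t(G_l,S)$ is a nonzero polynomial of degree at most $3T\deg G_l$, and it vanishes at every point of the component where $\partial^\alpha\varphi=\tau$.

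Let $H$ be the product of $H_0$ and all these nonzero resultants, so that $\deg H=O(m^2T^2)$. On each component of $\{H\ne0\}$ where $\varphi$ is finite, each inequality in (6) holds everywhere or nowhere.

Almost every chord of the unit ball parallel to the $i$th axis is cut by $\{H=0\}$ into at most $\deg H+1$ intervals. An interval on which $|\partial_i\varphi|>K$ has length at most $2/K$, because $|\varphi|\le1$. So does an interval on which $|\partial_j\varphi|\le K$ and $|\partial_i\partial_j\varphi|>K^2$.

The volume of the unit ball of $\mathbb R^{m-1}$ is at most $m$ times that of the unit ball of $\mathbb R^m$. By Fubini's theorem and a sum over $i,j$, the probability that $\theta$ lies in a component violating (6) is $O(m^3(\deg H+1)/K)$. By (F2), $\theta$ is within $1/K$ of $\{H=0\}$ with probability $O(m\deg H/K)$. Outside these two events, the whole ball about $\theta$ lies in one component, on which the conclusion holds. ∎

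We now obtain the main result.

**Theorem 3.** *Fix all data of (1) except $(q,\chi)$.*

*(i) For every $(q,\chi)$ outside the zero set of some nonzero polynomial, $(\mathrm{CP}_k)$ is exact for all sufficiently large $k$.*

*(ii) Let $(q,\chi)$ be uniform in any ball of radius $\sigma\le1$ on which the coefficient bound $L$ is valid, and let $0<\delta<1$. There is an absolute constant $c$ such that, with probability at least $1-\delta$, $(\mathrm{CP}_k)$ is exact for all*

$$
k\ \ge\ c\Big(d+(n+r)\,p\log\big(d(p+r)\big)+\log\frac{L}{\sigma\delta}\Big).
$$

*The order and the number of equations of $(\mathrm{CP}_k)$ are $O(p+r+Mdk)$. For a QCQP, they are $O(p+r+n^2k)$.*

**Proof.** Let $(q^0,\chi^0)$ be the center of the ball, and put $\varphi(\theta):=v((q^0,\chi^0)+\sigma\theta)/L$. Wherever $\varphi$ is finite on the unit ball, $|\varphi|\le1$.

Because $P$ is compact, $\varphi(\theta)\le t$ holds exactly when some $x\in P$ has $g(x)\trianglelefteq\chi$ and $f(x)\le Lt$. This is an existential formula with $m+1$ free variables, at most $p$ quantified variables, and $O(p+r)$ polynomials of degree at most $d$. By (F1), Proposition 4 applies with $\log T=O(mp\log(d(p+r)))$.

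Choose $K=O(m^5T^2/\delta)$ so that the conclusion of Proposition 4(ii) holds with probability at least $1-\delta$. Put $\kappa:=mLK^2/\sigma^2$, and note that $1/\kappa\le\sigma/K$. If $\varphi\equiv+\infty$ on the ball about $\theta$, then (1) is $4n\kappa$-stable by definition. Otherwise, (6) and Taylor's theorem give the hypothesis of Proposition 3, with the same conclusion. Theorem 2 now proves (ii).

Part (i) follows in the same way from Proposition 4(i), with a finite $\kappa$ depending on the instance. The sizes were counted in Section 2. ∎

## 4. Representation with an arbitrary feasible set

In this section, only the objective is generic. The feasible set may be singular, and its given description may be degenerate.

Let $C\subseteq\mathbb R^n$ be compact, convex, and semialgebraic, with $\dim C\ge1$. After translation and scaling, we may assume that $C$ contains the center of $[0,1]^n$ and has diameter at most $1/4$. Put $v(q):=\min_{\xi\in C}\langle q,\xi\rangle$.

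We first record an approximation result that uses no moment equations.

**Proposition 5.** *Let $\Gamma$ be a nonempty compact semialgebraic subset of a unit cube. For each $\rho\ge2$, there is a mixed-binary set of size $O(\log\rho)$ that contains $\Gamma$ and lies within distance $1/\rho$ of it. The constant depends on $\Gamma$.*

**Proof.** By (F3), write $\Gamma=\bigcup_i\{z\mid p_{ij}(z)\le0\ \forall j\}$. Then $\Gamma$ is the projection of the set of $(z,\beta)$ in a unit cube that satisfy $\sum_i\beta_i=1$ and $\beta_ip_{ij}(z)\le0$. Replace all monomials by surrogates and omit the moment equations. No point is lost, and by Proposition 2 every admitted point violates the constraints by $O(2^{-k})$. By (F4), $k=O(\log\rho)$ suffices. ∎

Next, we divide the objectives into finitely many classes. By Proposition 4(i), $v$ is analytic on each of the finitely many components of the complement of a proper algebraic set. There, $\nabla v(q)$ is the unique minimizer over $C$. Fix one component, and let $\Omega$ be its open dense subset on which $\nabla^2v$ has maximal rank $j$.

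Let $W$ be the Zariski closure of $\nabla v(\Omega)$, which has dimension $j$. Let $h$ be a vector of generators of the ideal of polynomials vanishing on $W$. Outside an algebraic subset of dimension less than $j$, $W$ is a $j$-dimensional manifold with tangent spaces $T_xW=\ker h'(x)$ [6, Section 3.3]. The preimage of that subset under $\nabla v$ is closed and nowhere dense in $\Omega$, and we remove it.

Now $\nabla v:\Omega\to W$ is a submersion into the smooth part of $W$. The finitely many sets $\Omega$ obtained in this way are open and semialgebraic, and they cover $\mathbb R^n$ up to a null set.

For each $\Omega$, we describe a point of $C$ by a nearest point of $W$, a distance, and a direction:

$$
\Gamma:=\operatorname{cl}\{(x,t,s)\mid x\in W,\ \ \|s\|=1,\ \ x+ts\in C,\ \ t=\operatorname{dist}(x+ts,W)>0\}.
$$

Since $W$ meets $C$, the set $\Gamma$ is a compact semialgebraic subset of $[0,1]^n\times[0,1]\times[-1,1]^n$. Unique minimizers lie on the relative boundary of $C$, so $j<\dim C$ and $C\setminus W$ is dense in $C$. Hence $C=\{x+ts\mid(x,t,s)\in\Gamma\}$.

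The following proposition takes the place of (5). The sharpness and quadratic growth in its proof are the generic properties studied by Bolte et al. [7]; we derive the forms that we need.

**Proposition 6.** *Let $q\in\Omega$ and $x^*:=\nabla v(q)$. There are $\rho\ge2$ and $\lambda$ with $\|\lambda\|\le\rho$ such that every $(x,t,s)$ with $t\ge0$ and within distance $1/\rho$ of $\Gamma$ satisfies*

$$
\langle q,x+ts\rangle\ge v(q)+\langle\lambda,h(x)\rangle-\rho\|h(x)\|^2+\rho^{-1}\big(\|x-x^*\|^2+t\big).\tag{7}
$$

**Proof.** We first claim that $(x^*,0,s)\in\Gamma$ implies $\langle q,s\rangle>0$. Choose $(x_i,t_i,s_i)\to(x^*,0,s)$ in the set whose closure is $\Gamma$. Choose $\gamma>0$ so that the ball of radius $2\gamma$ about $q$ lies in $\Omega$. Since $\nabla v$ is a submersion, there are $q_i\to q$ with $\nabla v(q_i)=x_i$ for large $i$. Since $x_i$ is a nearest point of $W$ to $x_i+t_is_i$, we also have $s_i\perp T_{x_i}W$.

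The fiber $\{q'\in\Omega\mid\nabla v(q')=x_i\}$ is a closed submanifold of $\Omega$. At each of its points, the symmetric matrix $\nabla^2v$ has range $T_{x_i}W$. So the tangent space of the fiber is always $(T_{x_i}W)^\perp$, and the constant vector field $-s_i$ is tangent to the fiber. For large $i$, the fiber therefore contains $q_i-\gamma s_i$.

Thus $x_i$ minimizes $\langle q_i-\gamma s_i,\cdot\rangle$ over $C$. Comparison with $x_i+t_is_i\in C$ gives $\langle q_i,s_i\rangle\ge\gamma$, and the claim follows.

Next, $v$ is smooth near $q$, so the computation in Proposition 3, with $w=0$, gives $\langle q,\xi-x^*\rangle\ge c\|\xi-x^*\|^2$ on $C$ for some $c>0$. All points of $W$ near $x^*$ lie in $\nabla v(\Omega)\subseteq C$. Hence $q\perp T_{x^*}W$, and $q=h'(x^*)^T\lambda$ for some $\lambda$.

The function $\ell(x):=\langle q,x-x^*\rangle-\langle\lambda,h(x)\rangle$ has zero value and gradient at $x^*$, and it grows quadratically along $W$. So its Hessian at $x^*$ is positive definite on $\ker h'(x^*)$. By Finsler's lemma, the Hessian of $\ell+\rho\|h\|^2$ at $x^*$ is positive definite for large $\rho$. Therefore, on a fixed neighborhood of $x^*$ and for all large $\rho$,

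$$
\ell(x)+\rho\|h(x)\|^2\ge\rho^{-1}\|x-x^*\|^2.\tag{8}
$$

Suppose the proposition fails for this $\lambda$ along a sequence $\rho_i\to\infty$, at points $(x_i,t_i,s_i)$. Pass to a subsequence converging to $(x,t,s)\in\Gamma$. Since $h(x)=0$, the failure of (7) gives $\langle q,x+ts\rangle\le v(q)$, and hence $x+ts=x^*$. Then $t=\operatorname{dist}(x^*,W)=0$ and $x=x^*$. By the claim, $t_i\langle q,s_i\rangle\ge t_i/\rho_i$ for large $i$. Adding this to (8) gives (7), a contradiction. ∎

**Theorem 4.** *Let $C$ be a nonempty compact convex semialgebraic set. There is a constant $c(C)$ with the following property. For each $0<\delta\le1/2$, some linear image $\mathcal R$ of an affine slice of $\mathcal{CP}_N$, with $N\le c(C)\log(1/\delta)$, contains $C$. Moreover, for all $q$ in the unit ball outside a set of relative volume at most $\delta$, the function $\langle q,\cdot\rangle$ has the same unique minimizer over $\mathcal R$ as over $C$.*

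**Proof.** The case of a single point is trivial, so we use the setting above. All constants may depend on $C$.

Fix $\Omega$, and let $\rho(q)$ be the infimum of the values of $\rho$ allowed in Proposition 6. Every larger value is also allowed. The function $\rho(q)$ is finite and semialgebraic on the open set $\Omega$. It therefore satisfies an identity $\sum_{i=0}^{l}a_i(q)\rho(q)^i=0$, with polynomials $a_i$, $l\ge1$, and $a_l\ne0$. Cauchy's root bound gives $\rho(q)=O(1/|a_l(q)|)$ on the unit ball.

By (F4) and (F2), $|a_l(q)|\ge\delta^{O(1)}$ outside a set of relative volume at most $\delta$ divided by the number of sets $\Omega$. So one value $\rho=\delta^{-O(1)}$ works in Proposition 6 for all $q$ outside a set of relative volume at most $\delta$.

For each $\Omega$, form the following model. Restrict $(x,t,s)$ to a mixed-binary set that contains $\Gamma$ and lies within $1/\rho$ of it; Proposition 5 provides one after an affine rescaling of $s$. Add surrogates for the monomials of $h(x)$, with their moment equations, and require $\tilde h=0$. Choose $k=O(\log\rho)$ so that $\varepsilon\le1/(4\rho^2)$ in (4), where now $w=h(x)$.

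Let $\mathcal R_\Omega$ be the set of vectors $\mathbb E(x+ts)$ over all solutions. This vector is linear in the first and second moments. By Theorem 1, $\mathcal R_\Omega$ is a linear image of a slice of a CP cone of order $O(\log(1/\delta))$. It contains $C$, because each point of $\Gamma$ extends to a constant solution. For nonexceptional $q\in\Omega$, (7) and (4) give

$$
\langle q,\mathbb E(x+ts)\rangle\ge v(q)+\frac{\mathbb E\|x-x^*\|^2}{2\rho}+\frac{\mathbb Et}{\rho}.
$$

Thus $x^*$ is the unique minimizer over $\mathcal R_\Omega$.

Finally, let $\mathcal R$ be the intersection of the finitely many sets $\mathcal R_\Omega$. Principal submatrices and direct sums of CP matrices are CP. So $\mathcal R$ is represented by placing the models on the diagonal blocks of one CP matrix and equating their outputs. ∎

Taking $C=\operatorname{conv}\{(x,xx^T)\mid x\in F\}$ gives our second representation of QCQPs.

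**Corollary 1.** *Let $F$ be any nonempty, bounded feasible set of a QCQP, and let $0<\delta\le1/2$. There is a standard copositive relaxation of order $O(\log(1/\delta))$, with a constant depending on $F$ and constraints independent of the objective, that returns the exact value and minimizer for all but a fraction $\delta$ of the objectives $(q,Q)$ in the unit ball.*

Theorem 4 applies equally to any nonempty compact feasible set of a generalized copositive program over the cones of [9].

## 5. Additional remarks

The success of $(\mathrm{CP}_k)$ can be checked without knowing $\rho$. Suppose that $k\ge3d$ and an optimal CP matrix has $\mathbb Exx^T=(\mathbb Ex)(\mathbb Ex)^T$. Applying (4) with $x^*=\mathbb Ex$ gives $D=0$, so all errors vanish and $\mathbb Ex$ is a global minimizer of (1). This test is valid for every instance.

Theorem 3 does not depend on the perturbation being irrational. The estimates (6) hold on a whole ball, so the conclusion survives rounding $(q,\chi)$ to $O(k)$ bits, with a larger absolute constant. For rational data, $(\mathrm{CP}_k)$ can be written down in time polynomial in $k$, $d$, and the input length. The resulting program can still be hard to solve, but, as in [8], the difficulty lies entirely in the ordinary CP cone.

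We have not obtained a representation of polynomial size for *every* instance. Theorem 3 has an exceptional set, and we have no polynomial bound on the constant in Theorem 4. Feasibility of bounded quadratic systems is complete for the existential theory of the reals [19]. A polynomial-time reformulation of all rational instances would therefore show that feasibility of standard copositive programs is hard for that class. Our results avoid this issue by perturbation, in the spirit of [12], and we leave it open.
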